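# Percept turnover in sensory tradeoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimal sensor uses only some of the percepts available to it, and it undergoes a phase transition whenever that repertoire changes. How many transitions separate a coarse sensor from a fine one? We answer this question for the random environments of Marzen and DeDeo, which have $N$ states, Dirichlet input probabilities, and i.i.d. confusion costs drawn from a fixed density. Over any fixed compact interval of positive values of the tradeoff parameter, the number of transitions is asymptotic in probability to an explicit constant times $\sqrt N\log N$. Each transition is a jump in the curvature of the rate-distortion function. Asymptotically half of them *remove* a percept as accuracy improves. All but a vanishing fraction of the percepts used in the interval are born once and die once within it, and their rescaled lifetimes follow a universal Rayleigh law.

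---

It is natural to picture the improvement of a sensory system as an accumulation. A cheap sensor sorts the world into a few categories, and a more expensive one keeps those categories and adds others. Rate-distortion theory lets us test this picture. The optimal sensor at each level of accuracy uses a definite set of percepts, and that set changes at a sequence of phase transitions [1, 2].

Much is known about individual transitions. The Blahut-Arimoto algorithm slows down near them [3], methods that track the optimum must handle them as bifurcations [4], and the first transition has recently been analyzed for Bregman losses [5]. The repertoire is usually described as growing gradually with the rate, although exceptions have been known since Berger [1, Sec. 2.7; 3, 4]. These studies do not say how many transitions a typical large problem has, or how common the exceptions are. Breakpoints have been counted in other parametric problems, such as random linear programs [6] and the worst-case lasso [7], but we know of no count for random rate-distortion problems.

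Marzen and DeDeo introduced an ensemble in which to ask [8, 9]. They drew both confusion costs and input probabilities at random, and gave evidence that the rate-distortion function settles onto a single curve as the environment grows. A related limit theorem holds for the capacity of random channels [10]. They also observed that optimal codebooks differ greatly between environments.

Here, we hold one such environment fixed and follow its optimal sensor along a fixed part of the tradeoff. The curve turns out to consist of order $\sqrt N\log N$ analytic pieces, which we count up to a polynomially small relative error. In this ensemble, Berger's exceptions make up asymptotically half of the transitions.

## Relating phase transitions to the repertoire of percepts

The environment has $N$ states $x$, and the sensor reports one of $N$ percepts $y$. The input probabilities $p_x$ are symmetric Dirichlet with fixed concentration $\alpha>0$. Independently, the off-diagonal distortions $d(x,y)$ are i.i.d. with a fixed density $\rho$ on $(0,\infty)$, and $d(x,x)=0$. We assume nothing else about $\rho$. Logarithms are natural, and a dot denotes $d/d\beta$.

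The optimal sensor minimizes $I[X;Y]+\beta\,\mathbb E\,d(X,Y)$. Put

$$Z(\beta)=\int e^{-\beta u}\rho(u)\,du,\qquad \xi_{xy}=\frac{e^{-\beta d(x,y)}}{Z(\beta)}-1 .$$

By standard theory [1], the minimum is

$$\mathcal L(\beta)=-\log Z-\max_q F(q),\qquad F(q)=\sum_x p_x\log\bigl(1+(\xi q)_x\bigr),\tag{1}$$

where $q$ ranges over probability vectors. The optimal sensors are $p(y|x)\propto q_ye^{-\beta d(x,y)}$ with $q$ a maximizer, and $q$ is then the distribution of the percept. Since $F$ is concave, $q$ is a maximizer exactly when, for some $\mu$,

$$\partial_yF(q)\le\mu\ \text{ for all }y,\quad\text{with equality if }q_y>0.\tag{2}$$

When $q$ is unique, we call its support $A_\beta$ the *repertoire*. The expected distortion is then $D_\beta=\dot{\mathcal L}$, and the rate-distortion function has slope $-\beta$ at $D_\beta$. As $\beta$ increases, a percept is *born* when it enters $A_\beta$ and *dies* when it leaves.

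To detect these events, forbid percept $y$, and let $q^{(y)}$ and $\mu^{(y)}$ solve the remaining problem. The marginal value of the forbidden percept is

$$\gamma_y(\beta)=\partial_yF(q^{(y)})-\mu^{(y)}.\tag{3}$$

This is always well defined, because strict concavity of the logarithm determines $\xi q^{(y)}$. By Eq. (2), $q^{(y)}$ solves the full problem exactly when $\gamma_y\le0$. Given uniqueness, therefore, $y\in A_\beta$ exactly when $\gamma_y>0$. The same optimality conditions identify consideration sets in the theory of rational inattention [11].

Our results involve the following statistics of the ensemble, where $\xi$ is an off-diagonal entry:

$$\kappa=1+\frac1\alpha,\qquad \sigma^2=\operatorname{Var}\xi=\frac{Z(2\beta)}{Z(\beta)^2}-1,$$

$$r(\beta,\beta')=\operatorname{Corr}\bigl(\xi(\beta),\xi(\beta')\bigr),\qquad \omega^2=\operatorname{Var}\frac{d}{d\beta}\frac{\xi}{\sigma}.$$

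Because $\rho$ is a density, no nontrivial linear combination of $1$, $e^{-\beta d}$, $de^{-\beta d}$ and $e^{-\beta'd}$ vanishes almost surely when $\beta\ne\beta'$. Hence $\sigma,\omega>0$, and $r<1$ off the diagonal. Also $r>0$, since $\xi$ decreases with $d$, and $1-r(\beta,\beta+u)\sim\omega^2u^2/2$ as $u\to0$.

Finally, let $\varphi$ and $Q$ be the density and upper tail of a standard normal variable $g$, and let $\psi(u)=\mathbb E(g-u)_+$. Define a threshold $t=t_N(\beta)$ by

$$\psi(t)=\frac{\sigma}{\sqrt{\kappa N}}.\tag{4}$$

## Turnover along the rate-distortion function

Fix $J=[\beta_1,\beta_2]$ with $0<\beta_1<\beta_2<\infty$, and let $N\to\infty$. Let $T_+$ and $T_-$ be the numbers of births and deaths in $J$, and set

$$M_N=\frac{\sqrt N\log N}{\sqrt{2\pi\kappa}}\int_J\sigma\,\omega\,d\beta .$$

**Theorem 1.** *The following statements hold with probability tending to one.*

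*(i) The optimal sensor is unique for every $\beta\in J$. Its repertoire changes at finitely many points, by exactly one percept each time. On the arc traced by $J$, the function $R(D)$ is analytic except at these points, and $R''(D)$ jumps at every one of them.*

*(ii) The numbers of births and deaths satisfy*

$$\Bigl|\,T_\pm-N\int_J\omega\,\varphi(t)\,\psi(\pm\dot t/\omega)\,d\beta\,\Bigr|\le N^{0.45}.\tag{5}$$

*In particular, $T_+/M_N\to1$ and $T_-/M_N\to1$ in probability.*

For example, take $\rho(u)=e^{-u}$ and $\alpha=1$. Then $\sigma=\beta/\sqrt{1+2\beta}$ and $\omega=1/(1+2\beta)$, so the number of phase transitions is asymptotic to

$$\sqrt{\frac N\pi}\,\log N\left(\frac{1+\beta_2}{\sqrt{1+2\beta_2}}-\frac{1+\beta_1}{\sqrt{1+2\beta_1}}\right).$$

Call a percept *transient* if the set of $\beta\in J$ at which it is used is a single interval $(b_y,b_y+\ell_y)$ with both endpoints interior to $J$. Let $j_y$ be the absolute jump of $dD_\beta/d\beta$ at its birth.

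**Theorem 2.** *The following limits hold in probability.*

*(i) The number of percepts used somewhere in $J$ is $(1+o(1))M_N$, and all but $o(M_N)$ of them are transient.*

*(ii) Over the transient percepts, the empirical distribution of*

$$\Bigl(b_y,\ \ \tfrac12\,\omega(b_y)\,\ell_y\sqrt{\log N},\ \ \frac{Nj_y}{\kappa\,\omega(b_y)^2}\Bigr)$$

*converges weakly to the law of $(\mathsf B,\mathsf R,\mathsf R^2)$. Here $\mathsf B$ has density proportional to $\sigma\omega$ on $J$, and $\mathsf R$ is an independent Rayleigh variable: $\mathbb P(\mathsf R>u)=e^{-u^2/2}$.*

*(iii) For fixed distinct $\beta,\beta'\in J$ and $r=r(\beta,\beta')$,*

$$|A_\beta\cap A_{\beta'}|=N^{\frac r{1+r}+o(1)},\qquad\text{whereas}\qquad |A_\beta|=(1+o(1))\,\sigma\sqrt{N\log N/\kappa}.$$

The proofs are in the appendices, and we outline the mechanism here. Give each percept the score $h_y=\sum_xp_x\xi_{xy}$. Near its maximum, $F(q)$ resembles $\sum_y(h_yq_y-\sigma^2q_y^2/2)$. This quadratic selects the percepts whose scores exceed a common threshold, as in the quadratic approximation to Kelly portfolios [12]. As functions of $\beta$, the normalized scores are close to independent Gaussian processes. Transitions should then be crossings of the high level $t$. Rice's formula counts such crossings [13], and high excursions have the parabolic shape found by Kac and Slepian [14].

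The difficulty is the upper bound. Every birth or death puts a kink in the marginal values of the other percepts, so a percept near threshold could flicker in and out many times. Uniform approximation of $\gamma_y$, however accurate, cannot exclude this. We therefore approximate the derivative $\dot\gamma_y$ as well, uniformly over all the analytic pieces. We then bound the remaining, nearly tangential crossings by resampling a single entry of the distortion matrix.

## Implications for biological organisms

Marzen and DeDeo tie variation between individuals to variation in $\beta$ [8]. Theorem 2(iii) shows how strongly that parameter affects an exactly optimal sensor. Two individuals in the same large environment, with any fixed difference in $\beta$, share a vanishing fraction of their percepts. This resembles temperature chaos in spin glasses [15]. Likewise, an organism cannot remain exactly optimal by adding percepts alone. A typical percept is discarded after $\beta$ has increased by order $1/\sqrt{\log N}$.

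The turnover is itself weakly universal. Which percepts are born depends on the particular environment, but the birth rate depends, to leading order, only on $\rho$ and $\alpha$. The shape of the lifetime distribution does not depend even on these.

These results concern the exact optimum, and selection for that optimum may be weak. A sensor restricted to a preassigned list of $\lceil\sqrt N\rceil$ percepts comes within $N^{-1/2+o(1)}$ of $\mathcal L$ (Appendix B). An organism could therefore hard-code its repertoire and avoid all turnover at little cost. An algorithm that tracks the exact solution has no such freedom, and it must pass through about $2M_N$ bifurcations.

The relative difference between births and deaths vanishes only as $1/\sqrt{\log N}$, a correction that Eq. (5) retains. Our proofs also require $J$ to be fixed. Counting transitions when $\beta$ tends to zero or grows with $N$ remains open.

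## Appendix A: Gaussian approximation of the scores

Write $|a|$, $|a|_1$ and $|a|_\infty$ for the Euclidean, $\ell_1$ and supremum norms. Put $\langle u,v\rangle=\sum_xp_xu_xv_x$, with norm $\|u\|$, and let $\xi_y$ be column $y$ of $\xi$. Set

$$\theta=N^{-1/4},\qquad \tau=\frac{(\log N)^2}N,\qquad s=\sigma\sqrt{\kappa/N},\qquad \lambda=st.$$

Constants $c,C>0$ depend only on $\rho,\alpha,J$. The entries of $\xi$ and their first few $\beta$-derivatives are bounded by $C$ on $J$.

Representing $p$ by normalized Gamma variables shows that, with probability tending to one,

$$\max_xp_x\le\tau,\qquad \bigl|N|p|^2-\kappa\bigr|\le N^{-1/2}\log N .$$

We fix such a $p$ from now on. All estimates are uniform in this choice.

An event has *overwhelming probability* if its complement has probability $O(N^{-n})$ for every $n$. As in random matrix theory, $U\prec V$, or $U=O_\prec(V)$, means that $|U|\le N^\epsilon V$ with overwhelming probability for every $\epsilon>0$.

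Bounds in Appendices A and B hold simultaneously for all indices and all $\beta\in J$. For the explicit quantities that precede Lemma 3, it suffices to treat a fixed $\beta$. They have polynomial Lipschitz constants in $\beta$, so we can take a union bound over a polynomially fine grid. For counts of scores in a window, we also widen or narrow the window slightly.

As $t\to\infty$, we have $\psi(t)\sim Q(t)/t\sim\varphi(t)/t^2$. Equation (4) and its first two derivatives then give, uniformly on $J$,

$$t^2\sim\log N,\qquad \varphi(t)\sim\frac{\sigma\log N}{\sqrt{\kappa N}},\qquad k:=NQ(t)\sim\sigma\sqrt{\frac{N\log N}\kappa},\qquad \dot t,\ddot t=O(1/t).\tag{A1}$$

We use Zaitsev's theorem [16] in its coupling form. Let $V$ be a sum of independent centered vectors in $\mathbb R^n$, each of norm at most $L$. For each $u>0$, it can be coupled to a centered Gaussian vector $G$ with the same covariance so that

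$$\mathbb P(|V-G|>u)\le C_0n^{5/2}\exp\bigl(-u/(C_0n^{5/2}L)\bigr),\tag{A2}$$

where $C_0$ is absolute.

**Lemma 1.** *There are i.i.d. smooth centered Gaussian processes $g_y$ on $J$, with covariance $r$, such that $X_y=g_y-t$ satisfies*

$$\|X_y\|_{C^2(J)}\prec1,\qquad \|h_y-\lambda-sX_y\|_{C^1(J)}\prec\theta^4 .$$

*Proof.* Replacing $d(y,y)$ by an independent sample from $\rho$ changes $h_y$ by $O(\tau)$ in $C^1$. Make this replacement, and expand

$$e^{-\beta d}=\sum_{i\ge0}(1-\beta/\beta_2)^i\,\pi_i(d),\qquad \pi_i(d)=e^{-\beta_2d}\frac{(\beta_2d)^i}{i!}.$$

The sequence $(\pi_i)$ has Euclidean norm at most one. The corresponding coefficients of $Zh_y$ are $\sum_xp_x[\pi_i(d(x,y))-\mathbb E\pi_i]$.

Apply Eq. (A2) to the first $\lceil(\log N)^2\rceil$ coefficients, with $u=(\log N)^{10}/N$, independently for each $y$. Extend the Gaussian vector to a Gaussian sequence with the covariance of all the coefficients. The resulting series has the form $|p|Z\sigma g_y$.

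Since $0\le1-\beta/\beta_2\le1-\beta_1/\beta_2<1$, the tails of both series and their first two derivatives are $O_\prec(N^{-n})$ for every $n$. The same geometric decay gives $\|g_y\|_{C^2}\prec1$. Finally, $|p|=\sqrt{\kappa/N}+O_\prec(1/N)$. ∎

Define a candidate set, a trial solution and a trial velocity by

$$S=\{y:h_y-\lambda>-\theta^{5/2}\},\qquad m_y=\frac{h_y-\lambda}{\sigma^2},$$

$$q^0_y=(m_y)_+,\qquad w^0_y=\dot m_y\min(1,q_y^0/\theta^3).$$

The pair $(q^0_y,w^0_y)$ depends only on column $y$. Lemma 1 gives $h_y,m_y,\dot m_y\prec\theta^2$. Together with binomial concentration, it also gives, with overwhelming probability and for small fixed $\epsilon$,

$$\#\{y:h_y-\lambda>\pm\theta^{5/2}\}\sim k,\qquad \#\{y:|m_y|\le N^\epsilon\theta^3\}\prec N^\epsilon\theta^{-1}.\tag{A3}$$

In particular, $|S|\prec\theta^{-2}$ and $|q^0|,|w^0|\prec\theta$. Moreover,

$$\sum_yq_y^0=1+O_\prec(\theta),\qquad \sum_yw_y^0\prec\theta.\tag{A4}$$

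To see this, replace $q_y^0$ and $w_y^0$ by $s(X_y)_+/\sigma^2$ and its derivative. The error is $O_\prec(\theta^4)$ for each of $O_\prec(\theta^{-2})$ percepts, plus $O_\prec(\theta^2)$ for each of $O_\prec(\theta^{-1})$ percepts near threshold. The first Gaussian sum has mean one for every $\beta$, by Eq. (4), so the second has mean zero. Bernstein's inequality bounds both fluctuations by $O_\prec(\theta^2\sqrt k)=O_\prec(\theta)$.

We need three further estimates. First, let $\zeta$ be a row or column of $\xi$ or $\dot\xi$, and let $a$ be independent of it. Hoeffding's inequality gives

$$a\cdot\zeta\prec|a|.\tag{A5}$$

The one diagonal entry contributes at most $C|a|$.

Second, put $\Gamma_{yz}=\langle\xi_y,\xi_z\rangle-\sigma^2\delta_{yz}$. Hoeffding's inequality for the sum over rows gives

$$\Gamma_{yz},\ \dot\Gamma_{yz}\prec\theta^2.\tag{A6}$$

Third, with overwhelming probability, every $a$ with at most $N^{2/3}$ nonzero entries satisfies

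$$\|\xi a\|=(\sigma+o(1))|a|,\qquad \|\dot\xi a\|\le C|a|.\tag{A7}$$

This follows from the usual restricted isometry argument [17]. Resampling the diagonal changes either norm by at most $C\sqrt\tau|a|$. After resampling, for a fixed unit vector $a$, the $(\xi a)_x$ are independent and uniformly sub-Gaussian with variance $\sigma^2$. Bernstein's inequality bounds the probability that $\|\xi a\|^2$ differs from $\sigma^2$ by more than $N^{-1/10}$ by $2\exp(-cN^{-1/5}/\tau)$. This permits a union bound over $1/4$-nets for all supports, which contain at most $(9N)^{N^{2/3}}$ points in total. The argument for $\dot\xi$ is the same.

## Appendix B: The optimal sensor and its velocity

We combine the removal of one column, as in the cavity method [18], with optimization on a candidate support, as in Ref. [19].

Let $f$ be the $C^2$ function that equals $\log(1+v)$ on $[-\frac12,\frac12]$ and has constant second derivative on either side. Then $f''\le-4/9$, and $f''$ is Lipschitz. For now, replace the logarithm in $F$ by $f$. We will show that this does not affect the optimum.

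With $v=\xi q$ and $\chi(v)=f'(v)-1+v$, we have

$$\partial_yF(q)=h_y-\sigma^2q_y+e_y(q),\qquad e_y(q)=-(\Gamma q)_y+\langle\xi_y,\chi(v)\rangle.\tag{B1}$$

If $q$ moves with velocity $w$, the total $\beta$-derivative of $e_y$ is

$$e'_y(q,w)=-(\dot\Gamma q+\Gamma w)_y+\langle\dot\xi_y,\chi(v)\rangle+\langle\xi_y,\chi'(v)v'\rangle,\qquad v'=\dot\xi q+\xi w.$$

**Lemma 2.** *Simultaneously for all $q,w$ supported on $S$ with $|q-q^0|+|w-w^0|\le\theta$,*

$$|e(q)|_\infty\prec\theta^3+\theta|q-q^0|,\qquad |e'(q,w)|_\infty\prec\theta^3+\theta\bigl(|q-q^0|+|w-w^0|\bigr),$$

$$|\xi q|_\infty\prec\theta+\theta^{-1}|q-q^0|.$$

*Proof.* On this set, each $e_y$ and $e'_y$ has Lipschitz constant $O_\prec(\theta)$ in $(q,w)$. For the terms containing $\Gamma$, this follows from Eq. (A6) and $|a|_1\le|S|^{1/2}|a|$. For the other terms, use

$$|\chi(v)-\chi(u)|\le C(|v|+|u|)|v-u|,$$

$$|\chi'(v)v'-\chi'(u)u'|\le C\bigl(|v-u||v'|+|u||v'-u'|\bigr)$$

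in each coordinate. Then apply Cauchy-Schwarz and Eq. (A7), which gives $\|v\|,\|v'\|\prec\theta$.

It remains to bound $e_y$ and $e'_y$ at $(q^0,w^0)$. Setting coordinate $y$ of both vectors to zero changes them by $O_\prec(\theta^3)$. After this change, $v$ and $v'$ are independent of column $y$, and

$$e_y=\langle\xi_y,f'(v)-1\rangle,\qquad e'_y=\langle\dot\xi_y,f'(v)-1\rangle+\langle\xi_y,f''(v)v'\rangle .$$

By Eq. (A5), both are $\prec\sqrt\tau(\|v\|+\|v'\|)\prec\theta^3$.

For the last bound, fix $x$ and put $q^x_y=(m_y-p_x\xi_{xy}/\sigma^2)_+$. This vector is independent of row $x$ and is supported on $S$, and $|q^x-q^0|_1\prec\theta^2$. Equation (A5) gives $(\xi q^x)_x\prec\theta$. Replacing $q^x$ by $q$ costs at most $C|q-q^x|_1$. ∎

Consider the full problem, or the problem with one percept $y$ forbidden. Call $\beta$ *critical* for that problem if some permitted $z$ has both $q_z=0$ and $\partial_zF(q)=\mu$ at a maximizer. Let $\mathcal C_y$ be the critical set when $y$ is forbidden.

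**Lemma 3.** *With overwhelming probability, each of these $N+1$ problems has a unique maximizer $q$ for every $\beta\in J$. It is Lipschitz in $\beta$ and analytic off its critical set. For permitted $z$,*

$$q_z=\bigl(m_z+O_\prec(\theta^3)\bigr)_+,\qquad \mu-\lambda\prec\theta^3,\qquad |\xi q|_\infty\prec\theta.\tag{B2}$$

*Moreover, $Y_y=\gamma_y/s$ satisfies*

$$\sup_J|Y_y-X_y|\prec\theta,\qquad \sup_{J\setminus\mathcal C_y}|\dot Y_y-\dot X_y|\prec\theta^{1/2}.\tag{B3}$$

*Proof.* First we locate the maximizer. Obtain $\bar q$ from $q^0$ by setting the forbidden coordinate, if any, to zero and normalizing. By Eq. (A4), $|\bar q-q^0|\prec\theta^2$, and each permitted coordinate changes by $O_\prec(\theta^3)$. Lemma 2 gives

$$\partial_zF(\bar q)=\min(h_z,\lambda)+O_\prec(\theta^3)$$

for permitted $z$.

Let $q$ maximize $F$ over probability vectors on the permitted part of $S$. Since $\bar q$ is supported where $h_z>\lambda$, we have $\sum_z\min(h_z,\lambda)(q_z-\bar q_z)\le0$. Strong concavity of $f$ and Eq. (A7) therefore give

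$$c|q-\bar q|^2\le\nabla F(\bar q)\cdot(q-\bar q)\le O_\prec(\theta^3)\,|S|^{1/2}|q-\bar q| .$$

Thus $|q-q^0|\prec\theta^2$. By Lemma 2, $|e(q)|_\infty\prec\theta^3$ and $|\xi q|_\infty\prec\theta$. Since $|q-\bar q|_1\prec\theta$, the multiplier is

$$\mu=q\cdot\nabla F(q)=h\cdot\bar q-\sigma^2|\bar q|^2+O_\prec(\theta^3)=\lambda+O_\prec(\theta^3).$$

For $z\notin S$ we obtain $\partial_zF(q)=h_z+O_\prec(\theta^3)<\mu$. So Eq. (2) holds for all permitted percepts. As $|\xi q|_\infty<1/2$, it also holds for the original $F$, and $q$ is a true maximizer.

Any other true maximizer has the same $\xi q$, hence the same gradient and multiplier. It is therefore supported on $S$, and it equals $q$ by Eq. (A7). Equations (2) and (B1) now give Eq. (B2) and $\gamma_y=h_y-\lambda+O_\prec(\theta^3)$. With Lemma 1, this proves the first half of Eq. (B3).

Next we establish regularity. If $q$ and $\tilde q$ are the maximizers at $\beta$ and $\tilde\beta$, their optimality conditions and Eq. (A7) give

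$$c|\tilde q-q|^2\le\bigl(\nabla F_{\tilde\beta}(\tilde q)-\nabla F_\beta(\tilde q)\bigr)\cdot(\tilde q-q).$$

So $q$ is Lipschitz, with a constant that may depend on $N$. Off the closed critical set, its support $A$ is locally constant. The Hessian of $F$ is negative definite on vectors supported on $A$. The implicit function theorem, applied to the equalities in Eq. (2) and $\sum_zq_z=1$, shows that $q$ and $\mu$ are analytic there.

Finally we estimate the velocity at a noncritical $\beta$. Let $\bar w$ vanish off $A$ and equal $\dot m-\nu$ on $A$, where $\nu$ is the average of $\dot m$ over $A$. By Eqs. (A3) and (B2), $|A|\sim k$, and $\dot m\mathbf 1_A$ differs from $w^0$ in $O_\prec(\theta^{-1})$ coordinates, by $O_\prec(\theta^2)$ in each. With Eq. (A4), this gives $\nu\prec\theta^3$ and $|\bar w-w^0|\prec\theta^{3/2}$.

Put $P(w)=\partial_\beta\nabla F(q)+\nabla^2F(q)w$. By Eq. (B1),

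$$P_z(w)=\dot h_z-2\sigma\dot\sigma q_z-\sigma^2w_z+e'_z(q,w).$$

Differentiating $\sigma^2m_z=h_z-\lambda$ and using Eq. (B2), we find

$$P_z(w)=\dot\lambda+\sigma^2(\bar w_z-w_z)+e'_z(q,w)+O_\prec(\theta^3)\qquad(z\in A).\tag{B4}$$

On $A$, Lemma 2 therefore gives $P_z(\bar w)=\dot\lambda+O_\prec(\theta^{5/2})$, while differentiating Eq. (2) gives $P_z(\dot q)=\dot\mu$. The vector $\dot q-\bar w$ is supported on $A$ and has sum zero, so the constants $\dot\lambda$ and $\dot\mu$ cancel in

$$c|\dot q-\bar w|^2\le\bigl(P(\bar w)-P(\dot q)\bigr)\cdot(\dot q-\bar w)\le O_\prec(\theta^{5/2})\,|A|^{1/2}|\dot q-\bar w| .$$

Hence $|\dot q-w^0|\prec\theta^{3/2}$, and Lemma 2 gives $|e'(q,\dot q)|_\infty\prec\theta^{5/2}$. Averaging Eq. (B4) over $A$ with $w=\dot q$ yields $\dot\mu-\dot\lambda\prec\theta^{5/2}$. For the forbidden percept,

$$\dot\gamma_y=P_y(\dot q)-\dot\mu=\dot h_y-\dot\lambda+O_\prec(\theta^{5/2}),$$

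which completes Eq. (B3).

Every step was a deterministic consequence of the earlier uniform bounds. No union bound over the analytic pieces is needed. ∎

Whenever a probability vector satisfies $|\xi q|_\infty\prec\theta$, we have $F(q)=h\cdot q+O_\prec(\theta^2)\prec N^{-1/2}$. This applies to the optimum. By Eq. (A5), it also applies to equal weights on $\lceil\sqrt N\rceil$ preassigned percepts. The sensor built from any $q$ has objective at most $-\log Z-F(q)$, which justifies the remark on hard-coded repertoires.

## Appendix C: Controlling flicker

Set $\eta=N^{-1/18}$. Call a zero of $X_y$ or $Y_y$ *slow* if the absolute slope there is at most $\eta$, and *fast* otherwise.

**Lemma 4.** *There is an event $\Omega$ of overwhelming probability on which every zero of every $\gamma_y$ is simple, interior to $J$, and outside $\mathcal C_y$. Moreover,*

$$\mathbb E\Bigl[\mathbf 1_\Omega\sum_y\#\{\text{slow zeros of }Y_y\}\Bigr]\prec\eta\sqrt N .$$

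*Proof.* Fix $y$. If $\beta\in\mathcal C_y$, then for some $z$, the marginal value of $z$ vanishes in the problem with both $y$ and $z$ forbidden. For fixed $\beta$, this has probability zero. Indeed, given the other columns, that marginal value is an affine function of column $z$ with positive coefficients. By Fubini's theorem, $\mathcal C_y$ is almost surely Lebesgue-null.

Let $\Omega_y$ be the event that $q^{(y)}$ is unique, Lipschitz and analytic off $\mathcal C_y$, and that throughout $J$,

$$|v|_\infty\le\theta^{1/2},\qquad |\mu^{(y)}-\lambda|\le\theta^{5/2},\qquad\text{where }v=\xi q^{(y)}.$$

This event does not involve column $y$. By Lemma 3 it has overwhelming probability.

Fix $\beta$, and condition on the other columns, in $\Omega_y$. Then

$$\gamma_y=\sum_x\frac{p_x\xi_{xy}}{1+v_x}-\mu^{(y)} .$$

The summands are independent and $O(\tau)$, and all but one are centered. Their total variance is $s^2(1+O(\theta^{1/2}))$. Equation (A2) with $n=1$ couples the sum to a Gaussian within $O_\prec(1/N)$. In units of the standard deviation, $\mu^{(y)}$ equals $t+O(t\theta^{1/2})$. Therefore

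$$\mathbb P\bigl(\Omega_y,\ |\gamma_y(\beta)|\le C\tau\bigr)\prec\frac{\varphi(t)}{Ns}.\tag{C1}$$

Now choose a bounded set $W$ of positive $\rho$-probability on which $\rho$ is bounded. At least $1/(2\tau)$ states have $p_x\ge1/(2N)$. With overwhelming probability, one of them other than $y$ has $d(x,y)\in W$. Let $x$ be the first such state, and put $d_*=d(x,y)$. Let $\Omega$ be the event that, for every $y$, this state exists and $\Omega_y$ holds.

Condition on $x$ and on every entry except $d_*$, and work on $\Omega_y$. Then $d_*$ has a density on $W$ bounded by $C$, and

$$\gamma_y(\beta)=a(\beta)e^{-\beta d_*}-a_0(\beta),\qquad a=\frac{p_x}{Z(1+v_x)}\in[c/N,\,C\tau].$$

The functions $a$ and $a_0$ are Lipschitz and are fixed by the conditioning. On the open set $\{a_0>0\}$, define the locally Lipschitz function $\Delta=\beta^{-1}\log(a/a_0)$. The zeros of $\gamma_y$ are exactly the solutions of $\Delta(\beta)=d_*$. At such a point outside $\mathcal C_y$, we have $\dot\gamma_y=\beta a_0\dot\Delta$.

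The area formula [20] states that $\int\#\{\beta\in U:\Delta(\beta)=u\}\,du=\int_U|\dot\Delta|\,d\beta$ for measurable $U$. So for any $U$ fixed by the conditioning, the conditional expected number of zeros in $U$ is at most

$$C\int_U|\dot\Delta|\,\mathbf 1\{\Delta\in W\}\,d\beta.\tag{C2}$$

For $U=\mathcal C_y\cup\{\dot\Delta=0\}\cup\partial J$, this vanishes. That proves the first assertion, after a null set is removed from $\Omega$.

The slow zeros lie in $U=\{|\beta a_0\dot\Delta|\le\eta s\}$. When $\Delta(\beta)\in W$, we have both $a_0\ge c/N$ and $|\gamma_y(\beta)|\le C\tau$, whatever the value of $d_*$. The integrand in Eq. (C2) is thus at most $CN\eta s\,\mathbf 1\{|\gamma_y(\beta)|\le C\tau\}$. Taking expectations and using Eqs. (C1) and (A1) gives $O_\prec(\eta N^{-1/2})$ for each $y$. Now sum over $y$. ∎

*Proof of Theorem 1(i).* Uniqueness follows from Lemma 3. By Lemma 4, the zeros of $\gamma_y$ are isolated sign changes. They form a closed subset of $J$, so there are finitely many.

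If $\gamma_y$ and $\gamma_z$ vanished at the same $\beta$, then $q=q^{(y)}=q^{(z)}$ and $\beta\in\mathcal C_y$, which is excluded. Thus exactly one percept changes status at each zero. These zeros are the critical points of the full problem, so $\mathcal L$ is analytic between them.

Near a zero of $\gamma_y$, the function $F(q^{(y)})$ is analytic. The optimum $q$ extends analytically from either side, by the implicit function theorem applied with and without $y$. For a small feasible displacement $a$ with at most $N^{2/3}$ nonzero entries, Eqs. (2), (A7) and (B2) give

$$F(q^{(y)}+a)-F(q^{(y)})\le\gamma_ya_y-\tfrac12(\sigma^2+o(1))|a|^2 .$$

The corresponding equality holds when $a$ is a multiple of $\mathbf 1_{\{y\}}-q^{(y)}$, a vector of norm $1+o(1)$. Maximizing over $a$ yields

$$F(q)-F(q^{(y)})=(1+o(1))\frac{(\gamma_y)_+^2}{2\sigma^2}$$

near the zero, where $o(1)$ is uniform as $N\to\infty$. Hence $\ddot{\mathcal L}=dD_\beta/d\beta$ has a jump of absolute size

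$$(1+o(1))\frac{\dot\gamma_y^2}{\sigma^2}=(1+o(1))\frac{\kappa\dot Y_y^2}{N}>0.\tag{C3}$$

Freezing $q$ in Eq. (1) gives a function of $\beta$ that touches $\mathcal L$ from above. At the point of contact, its second derivative is $-\sum_xp_x\operatorname{Var}(d(x,Y)\mid x)$. This is negative, because $|A_\beta|\ge2$ and the entries of a row are almost surely distinct. So both one-sided values of $dD_\beta/d\beta$ are negative. We may therefore invert $D_\beta$ analytically on each piece, and $R''=-1/\ddot{\mathcal L}$ gives the claim. ∎

## Appendix D: Counting births and deaths

The variables $X_y(\beta)$ and $\dot X_y(\beta)$ are independent normals with means $-t$ and $-\dot t$ and variances $1$ and $\omega^2>0$. Rice's formula with marks [13, Thms. 6.2 and 6.4] therefore applies:

$$\mathbb E\sum_{\beta:X_y(\beta)=0}\Psi(\beta,X_y)=\int_J\varphi(t)\,\mathbb E\bigl[|\dot X_y(\beta)|\,\Psi(\beta,X_y)\bigm|X_y(\beta)=0\bigr]d\beta.\tag{D1}$$

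Both sides define finite measures, so the formula extends from bounded continuous to bounded measurable $\Psi$.

*Proof of Theorem 1(ii).* By Eq. (D1), the two expressions $N\int_J\omega\varphi(t)\psi(\pm\dot t/\omega)\,d\beta$ are the expected total numbers of upcrossings and downcrossings of zero by the $X_y$. The expected total number of their slow zeros is $O_\prec(\eta\sqrt N)$.

Each $X_y$ has at most $1+C\sup_J|\ddot X_y|/\eta\prec1/\eta$ fast zeros. By independence, the total number of fast crossings in either direction has variance $O_\prec(\sqrt N/\eta)$. So the Gaussian crossing counts lie within $N^{0.45}/2$ of their means with probability tending to one.

We now transfer these counts to the $Y_y$. Both errors in Eq. (B3) are $o(\eta^2)$, and the derivative bound holds almost everywhere. Call $y$ *regular* if $|X_y|>\eta^2$ at both ends of $J$, and no $\beta$ has both $|X_y|\le\eta^2$ and $|\dot X_y|\le\eta^2$.

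If $y$ is regular, then on each component of $\{|X_y|\le\eta^2\}$, the functions $X_y$ and $Y_y$ are strictly monotone in the same direction and change sign. Neither has zeros elsewhere. Their zeros therefore correspond one to one. Corresponding zeros have the same direction, lie within $O_\prec(\theta/\eta^2)=o(1/t)$ of each other, and have slopes that differ by $o(1)$.

Suppose instead that $|X_y|$ and $|\dot X_y|$ are both at most $\eta^2$ somewhere. Then both are $O_\prec(\eta^2)$ at some point of a fixed grid of mesh $\eta^2$. At any one grid point, this has probability $O_\prec(\eta^4N^{-1/2})$. Summing over the grid and adding the endpoint events shows that there are $O_\prec(\eta^2\sqrt N)$ irregular percepts.

Each $Y_y$ has $O_\prec(1/\eta)$ fast zeros. Indeed, by Eq. (B3), $Y_y$ is strictly monotone within distance $\eta/(2\sup_J|\ddot X_y|)$ of any fast zero. Irregular percepts thus contribute $O_\prec(\eta\sqrt N)$ fast zeros to either count. The slow zeros of the $Y_y$ are bounded by Lemma 4 and Markov's inequality.

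Since $\eta\sqrt N=N^{4/9}$, Eq. (5) follows. Equation (A1) and $\psi(0)=1/\sqrt{2\pi}$ then give $T_\pm/M_N\to1$. ∎

*Proof of Theorem 2.* We follow the conditioning argument of Ref. [14]. Fix an interior $\beta$ and put $\zeta=g_y-g_y(\beta)\,r(\beta,\cdot)$. This smooth process is independent of $g_y(\beta)$, and its law does not depend on $N$. It vanishes at $\beta$, where its slope $z$ is a centered normal with variance $\omega^2$. Given $X_y(\beta)=0$,

$$X_y(\beta+u)=-t(\beta)\bigl(1-r(\beta,\beta+u)\bigr)+\zeta(\beta+u)+t(\beta)-t(\beta+u).$$

Fix a path $\zeta$ with $z\ne0$, and write $t=t(\beta)$. The right side is at most $-ctu^2+C_\zeta|u|$, so all zeros in $J$ have $|u|=O(1/t)$. On that scale,

$$t\,X_y(\beta+u/t)\longrightarrow zu-\tfrac12\omega^2u^2$$

in $C^2$ on compact sets. For large $N$, the process therefore has exactly two zeros in $J$ and is positive between them. Call this a *single excursion*. Its length is $(2+o(1))|z|/(\omega^2t)$.

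By dominated convergence in Eq. (D1), processes that do not make a single excursion contribute $o(M_N)$ zeros in expectation. The number of single excursions is thus binomial with mean $(1+o(1))M_N$. A regular percept with a single excursion is transient. There are $o(M_N)$ irregular percepts, and at most $|A_{\beta_1}|=o(M_N)$ percepts are used throughout $J$, by Eqs. (A1), (A3) and (B2). This proves (i).

For upcrossings, Eq. (D1) weights the location by $\varphi(t)\omega$, which is asymptotically proportional to $\sigma\omega$. It weights the normal density of $z/\omega$ by its positive part, which gives the Rayleigh law. Dominated convergence therefore identifies the limiting mean of any bounded continuous function of the location, rescaled length and slope.

The sum of such a function over the independent percepts has variance $O(M_N)$, so the empirical average converges in probability. The correspondence of zeros transfers this limit to the $Y_y$, and Eq. (C3) converts slopes to jumps. This proves (ii).

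Finally, Eq. (B3) places $A_\beta$ between the two sets $\{y:X_y(\beta)>\pm\theta^{1/2}\}$, both of size $(1+o(1))k$. Two standard normals with correlation $r\in(0,1)$ both exceed levels $(1+o(1))\sqrt{\log N}$ with probability $N^{-1/(1+r)+o(1)}$. So $|A_\beta\cap A_{\beta'}|$ lies between two binomial variables with diverging means $N^{r/(1+r)+o(1)}$. This proves (iii). ∎
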